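# On Learning Functions Approximately

Claude

*Autonomous unpublished manuscript*

**Keywords:** Learning functions, Natarajan dimension, metric error, learning curves.

**Abstract.** Natarajan (1989) related the number of examples needed to learn a space of functions with $n$-bit values to the largest set that the space shatters. His theorem counts every inexact value as a full error. We prove a sharper theorem for an arbitrary bounded metric on the values, with no restriction on the distribution of the examples. Give each shattered point a weight equal to the distance between its two values, and let $w(m)$ be the largest weight of a shattered set of at most $m$ points. Then the least error attainable from $m$ examples lies between $(w(m)-1)/(11m)$ and $O(\Lambda w(m)/m)$, where $\Lambda\le 2n$ is an explicit function of the metric. The factor $\Lambda$ has order $n$ for the Euclidean distance and $\sqrt{n\log n}$ for the Hamming distance, and we prove that both orders are optimal. A version for infinite sets of values contains the optimal bound known for exact agreement.

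## 1. Introduction

Our subject is the number of examples needed to learn a function when an error is charged according to its size. Natarajan (1989) introduced a notion of shattering for spaces of functions. He used it to characterize the feasibly learnable spaces of functions on strings (his Theorem 3), and to give a necessary condition for functions on $\mathbf R^k$ (his Theorem 8). Both theorems ask for exact agreement with the target. He went on to propose the expected Euclidean distance as a more practical measure of error, but for this measure he reported a theorem only when the distribution of the examples is fixed.

Later work falls into two groups. The first retains exact agreement. If the values have $n$ bits and the largest shattered set has $d$ points, the error after $m$ examples can be made $O(dn/m)$ (Daniely & Shalev-Shwartz, 2014; Brukhim et al., 2022). This refines a bound of Ben-David, Cesa-Bianchi, Haussler, and Long (1995). With infinitely many values, Brukhim et al. showed that learnability is governed by the larger DS dimension of Daniely and Shalev-Shwartz. Pabbaraju (2026), building on Hanneke, Meng, Moran, and Shaeiri (2026), found the optimal dependence on that dimension.

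The second group allows approximate values. Simon (1997) obtained lower bounds from a scaled form of Natarajan's shattering. The general upper bounds use other quantities. These are the fat-shattering dimension (Bartlett, Long, & Williamson, 1996; Alon et al., 1997), a scaled graph dimension (Attias et al., 2023; Høgsgaard, Larsen, & Zou, 2026), and a dimension defined by optimal orientations of one-inclusion graphs (Attias et al., 2023). Bartlett et al. also proved lower bounds for quantized values. To our knowledge, none of this work determines how closely Natarajan's shattering controls approximate learning.

We answer this question in terms of a single weighted shattering number $w(m)$. Our main result, Theorem 2, places the whole learning curve of every space with $n$-bit values within a factor $O(\Lambda)$ of $w(m)/m$, apart from an additive $O(\Lambda/m)$. The factor depends on the metric as follows.

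| Metric on $n$-bit values | Factor that suffices | Factor shown necessary in the worst case |
|---|---|---|
| Any | $O(n)$ | $\Omega(n)$ for some metrics |
| Euclidean, at high precision | $O(n)$ | $\Omega(n)$ |
| Hamming | $O(\sqrt{n\log n})$ | $\Omega(\sqrt{n\log n})$ |
| Exact agreement | $O(\log n)$ | not determined here |

Section 2 sets out the framework. Section 3 proves an inequality on resampling and derives a bound that is valid for any set of values. Section 4 treats $n$-bit values and extends Natarajan's Theorem 3 to all metrics. Section 5 gives the matching lower bounds. The two longer proofs are in the Appendix.

## 2. Preliminaries

Let $X$ be a countable set of points.[1] Let $Y$ be a set of values, and let $\rho$ be a metric on $Y$ with $\rho\le1$. A *space* $F$ is a nonempty set of functions from $X$ to $Y$.

A learner receives $m$ examples $(x,f(x))$ for an unknown $f\in F$. The points are drawn independently from an unknown distribution $P$. The learner outputs a function $g:X\to Y$, whose error is

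$$\operatorname{err}(g)=\sum_x P(x)\,\rho(g(x),f(x)).$$

The output need not lie in $F$ unless we say so.[2] The *learning curve* $R(m)$ is the infimum over learners of the supremum over $f$ and $P$ of the expected error. *Exact agreement* is the case in which distinct values are at distance 1. We write $\log$ for the logarithm to base 2, and $c,C$ for positive absolute constants.

**Definition.** $F$ *shatters* a finite set $S\subseteq X$ with *witnesses* $f,g\in F$ if

(a) $f(x)\ne g(x)$ for all $x\in S$, and

(b) for each $S_1\subseteq S$, some member of $F$ equals $f$ on $S_1$ and $g$ on $S-S_1$.

This is Natarajan's definition. We call $\sum_{x\in S}\rho(f(x),g(x))$ the *weight* of the shattered set. We let $w(m)$ be the supremum of the weights over all witnesses and all shattered sets of at most $m$ points.

Deleting the lightest point of a shattered set shows that $w(m)/m$ is nonincreasing.

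**Example 1.** Under exact agreement, $w(m)=\min(m,d)$, where $d$ is the size of the largest shattered set. In general, let $d_\gamma$ be the size of the largest set shattered by witnesses that are everywhere more than $\gamma$ apart. Then $w(m)\le\int_0^1\min(m,d_\gamma)\,d\gamma$. Our upper bounds therefore also give bounds in terms of these scaled dimensions. □

A *word* is a function from a finite set of coordinates to $Y$. For a set $W$ of words on the same coordinates, $w(W)$ is the supremum of the weights of the sets that $W$ shatters. A *line in direction $i$* is a maximal nonempty set of words of $W$ that agree outside coordinate $i$.

**Definition.** Let $b\ge1$ be an integer. A finite nonempty set of words is *$b$-thick* if each of its lines has more than $b$ words. We let $D_b(W)$ be the largest number of coordinates on which the restriction of $W$ contains a $b$-thick set. We let $D_b(m)$ be the maximum of $D_b(W)$ over the restrictions $W$ of $F$ to at most $m$ points.

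Thus $D_1$ is the DS dimension, and $D_b$ is its list version (Charikar & Pabbaraju, 2023). If $|Y|\le b$, then $D_b=0$. Neither $w(W)$ nor $D_b(W)$ increases when words or coordinates are deleted.

We use two combinatorial results from the literature.

**Fact A** (Haussler & Long, 1995, refining Lemma 2 of Natarajan, 1989). Suppose that a set $W$ of words has $r$ coordinates, uses at most $N$ values at each, and shatters no set of more than $d$ coordinates. Then
$$|W|\le\sum_{i\le d}\binom ri N^{2i}\le 2^rN^{2d}.$$

**Fact B** (Pabbaraju, 2026, Theorem 1, with the orientation lemma of Hanneke et al., 2026). Let $W$ be a finite set of words. Each line of $W$ can select at most $b$ of its words in such a way that every word is left unselected by at most $D_b(W)$ of the lines through it.

## 3. Weight and learnability

Let $Z$ be a random word, and let $Z_{-i}$ be $Z$ with coordinate $i$ deleted. Let $Z_i'$ be a second draw from the conditional distribution of $Z_i$ given $Z_{-i}$, conditionally independent of $Z_i$. The expected distance between $Z_i$ and $Z_i'$ measures how uncertain coordinate $i$ remains once all the others are known.

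**Lemma 1 (Resampling Lemma).** If $Z$ takes its values in a finite set $W$, then for every $b\ge1$,

$$\sum_i \mathbf E\,\rho(Z_i,Z_i')\le 4D_b(W)+20000\,w(W)\ln b .$$

*Proof.* See the Appendix. □

**Remark.** The first term pays for narrowing each value to a list of $b$ candidates. The second arises as follows. If one could name in advance the alternative to each value, the problem would become binary, and the total uncertainty would be $O(w(W))$. The identity of the alternative has entropy at most $\ln b$. When the coordinates are revealed in a large multiple of $\ln b$ random groups, a typical group adds little information about it. Within such a group, the alternative can in effect be named in advance. □

**Theorem 1.** Let $F$ be any space, let $m,b\ge1$, and put $K=D_b(m+1)+w(m+1)\log b$. Then

$$\frac{w(m)-1}{11m}\le R(m)\le \frac{CK}{m}.$$

Moreover, there is a deterministic learner such that, for all $f$, $P$, and $\delta\in(0,1)$, its error is at most $C(K+\log(2/\delta))/m$ with probability at least $1-\delta$.

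*Proof.* (Lower bound) This is the usual argument, as in Simon (1997). Take a nonempty shattered set of weight $v$ with at most $m$ points. Let $P$ give probability $1/(m+1)$ to all but one of them, and the remaining probability to the last. Choose the pattern of the target on this set uniformly from those generated by the two witnesses.

Each point of probability $1/(m+1)$ is absent from the sample with probability at least $1/e$. When it is absent, its two values are equally likely. The triangle inequality then forces an expected error at that point of at least half their distance. Hence $R(m)\ge (v-1)/(2e(m+1))$, and the bound follows.

(Upper bound) Put $K'=4D_b(m+1)+20000\,w(m+1)\ln b$.

**Claim.** Let $W$ be the restriction of $F$ to a set $T$ of at most $m+1$ points. There are numbers $r_T(z,x)\in[0,1]$, for $z\in W$ and $x\in T$, such that

(a) $\sum_{x\in T}r_T(z,x)\le K'$ for each $z$;

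(b) $\rho(z_x,z'_x)\le r_T(z,x)+r_T(z',x)$ whenever $z,z'$ lie on a line in direction $x$.

*Proof.* Suppose first that $W$ is finite. Consider the game in which one player picks $z\in W$ and the other picks a word on every line. The second player pays the sum, over the lines through $z$, of the distance between $z$ and the picked word in the direction of the line.

Against any distribution of $z$, the second player can sample from the conditional distribution on each line. By Lemma 1, the expected payment is at most $K'$. The minimax theorem gives a single mixed strategy that pays at most $K'$ against every $z$. Let $r_T(z,x)$ be its expected payment in direction $x$. Then (a) holds, and (b) is the triangle inequality.

If $W$ is infinite, (a) and (b) are closed conditions in $[0,1]^{W\times T}$. Any finitely many of them can be satisfied by the finite case, so all can be satisfied by compactness. □

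Arguments of this kind appear in Daniely and Shalev-Shwartz (2014) and Asilis et al. (2024).

Fix the numbers $r_T$, and fix $\eta\in(0,1]$. We define a rule *predict*, which takes at most $m$ examples and a point $x$. If $x$ occurs among the examples, it returns the value seen there. Otherwise, let $T$ consist of $x$ and the points of the examples. The words on $T$ that agree with the examples form a line in direction $x$. The rule returns $z_x$, where $z$ is a fixed word on this line with $r_T(z,x)$ within $\eta/|T|$ of the infimum on the line.

The rule ignores the order of the examples. By (b), its error at $x$ is at most $2r_T(f|_T,x)+\eta/|T|$. Take any sequence of at most $m+1$ examples for $f$, and predict each from the others. By (a), the errors sum to at most
$$M=2K'+\eta .$$
By symmetry, the expected error after $m$ examples is at most $M/(m+1)$. Letting $\eta\to0$ gives the bound on $R(m)$.

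(High probability) Take $\eta=1$. We use the method of Aden-Ali, Cherapanamjeri, Shetty, and Zhivotovskiy (2023).

**program** *learnmetric*;
**input:** $m$ examples $(x_1,y_1),\dots,(x_m,y_m)$;
**begin**
 **for** $t=\lfloor m/2\rfloor,\dots,m-1$, let $g_t$ be the function given by *predict* on the first $t$ examples;
 **for** each $x$, let $g(x)$ be a value $y$ among the $g_t(x)$ that minimizes $\sum_t\rho(y,g_t(x))$;
 **output** $g$
**end**

Let $\xi_t=\rho(g_t(x_{t+1}),y_{t+1})$. Condition on the multiset of the first $t+1$ examples and on all later examples. Then $\xi_t$ has mean at most $M/(t+1)$, and $\xi_{t+1},\xi_{t+2},\dots$ are determined. We have $e^u\le1+2u$ on $[0,1]$, and $\sum_t1/(t+1)\le1$ over the range of $t$ in the program. Removing the terms in increasing order of $t$ gives
$$\mathbf E\exp\Big(\sum_t\xi_t\Big)\le e^{2M}.$$

Given the first $t$ examples, $\xi_t$ has mean $\operatorname{err}(g_t)$. Since $e^{-u}\le1-u/2$ on $[0,1]$,
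$$\mathbf E\exp\Big(\tfrac12\sum_t\operatorname{err}(g_t)-\sum_t\xi_t\Big)\le1.$$
The Cauchy–Schwarz inequality now gives $\mathbf E\exp(\frac14\sum_t\operatorname{err}(g_t))\le e^M$. By Markov's inequality, $\sum_t\operatorname{err}(g_t)\le4M+4\ln(1/\delta)$ with probability at least $1-\delta$.

Finally, fix $x$, and let $a$ be the average distance from the $g_t(x)$ to $f(x)$. The average distance between two of the $g_t(x)$ is at most $2a$. Hence so is the average distance from $g(x)$ to them, and $\rho(g(x),f(x))\le3a$. Thus $\operatorname{err}(g)\le24(M+\ln(1/\delta))/m$. □

**Remark.** With $b=1$ and exact agreement, the upper bound is the optimal bound of Pabbaraju (2026). For larger $b$ it shows that thick sets contribute only the term $D_b/m$, and that the rest of the learning curve is governed by shattering. In particular, if $D_b(m)$ is bounded for some $b$, then $R(m)\to0$ if and only if $w(m)/m\to0$. □

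## 4. Learning functions with n-bit values

Now let $|Y|\le2^n$, where $n\ge1$. Taking $b=2^n$ in Theorem 1 already gives $R(m)=O(n\,w(m)/m)$. We can do better when small balls contain few values.

**Definition.** Let $s$ range over the powers of two $1,2,4,\dots$ that do not exceed $n$. Let $\gamma(s)$ be the largest $\gamma\in(0,1]$ such that every open ball of radius $\gamma$ in $Y$ has at most $2^s$ elements. The *crowding* of the metric is

$$\Lambda=\sum_s\min\Big(s,\frac1{\gamma(s)}\Big).$$

The function $\gamma$ is nondecreasing, and $1\le\Lambda\le2n$. The crowding does not depend on $F$.

**Example 2.** Let $Y=\{0,1\}^n$, and let $\rho$ be the fraction of differing bits. A ball of radius $\gamma\le1$ has at most $(e/\gamma)^{\gamma n}$ elements. Put $L=\log(4n)$ and $\gamma=s/(4nL)$. Then $\log(e/\gamma)\le L+\log(eL)\le3L$, so the ball has at most $2^s$ elements. Hence $1/\gamma(s)\le4nL/s$. Splitting the sum at $s=2\sqrt{nL}$ leaves two geometric series, and
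$$\Lambda\le8\sqrt{n\log(4n)}.$$
Under exact agreement, every $\gamma(s)$ equals 1, and $\Lambda=1+\lfloor\log n\rfloor$. □

The next lemma bounds the number of coordinates of a thick set in terms of weight.

**Lemma 2.** Let $s_0\le n$ be a power of two, and let $b=2^{8s_0}$. Every set $W$ of words satisfies

$$D_b(W)\le8\,w(W)\sum_{s\ge s_0}\frac1{\gamma(s)}.$$

*Proof.* See the Appendix. □

Combining it with Theorem 1 gives our main result.

**Theorem 2.** For every space $F$ with at most $2^n$ values and every $m\ge1$,

$$\frac{w(m)-1}{11m}\le R(m)\le C\,\Lambda\,\frac{w(m)}m .$$

Moreover, a deterministic learner has error at most $C(\Lambda w(m)+\log(2/\delta))/m$ with probability at least $1-\delta$, for all $f$, $P$, and $\delta\in(0,1)$.

*Proof.* Write $w=w(m+1)$, so that $w\le2w(m)$. By Theorem 1, it suffices to find $b$ with $D_b(m+1)+w\log b\le24\Lambda w$.

Suppose first that $1/\gamma(s)>s$ for every $s$. Then $\Lambda>n/2$. Take $b=2^n$, for which $D_b=0$.

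Otherwise, let $s_0$ be the least $s$ with $1/\gamma(s)\le s$, and take $b=2^{8s_0}$. For $s\ge s_0$, the corresponding term of $\Lambda$ is $1/\gamma(s)$. Lemma 2 therefore gives $D_b(m+1)\le8\Lambda w$. Also $s_0\le2\Lambda$, because either $s_0=1$ or the term for $s_0/2$ equals $s_0/2$. Hence $w\log b\le16\Lambda w$. □

We can now restate the result in Natarajan's terms. For each $n$, let $F_n$ be a space of functions from the binary strings of length at most $n$ to themselves. Let the values carry any metric bounded by 1, and let $w_n$ be the resulting weight function.

The sequence $(F_n)$ is *feasibly learnable* if some learner, given $n$, $h$, and a number of examples polynomial in both, outputs a **member of $F_n$** that has error at most $1/h$ with probability at least $1-1/h$.

**Corollary.** $(F_n)$ is feasibly learnable if and only if there is a polynomial $p$ such that $w_n(m)\le m/h$ for all $m\ge p(n,h)$. In that case, any learner that outputs a consistent member of $F_n$ succeeds with polynomially many examples.

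*Proof.* (Only if) Run the learner with parameter $44h$. Its expected error is at most $1/(22h)$. Let $m$ be at least $2h$ and at least the number of examples used. Theorem 2 gives $w_n(m)\le1+m/(2h)\le m/h$.

(If) Put $\varepsilon=1/(3h)$. Since $\Lambda\le2(n+1)$, Theorem 2 gives a deterministic learner with expected error below $\varepsilon$ from polynomially many examples. The set $G$ of its possible outputs has $\log|G|$ polynomial in $n$ and $h$.

Draw $O(h^2\log(2h|G|))$ examples, and let $Q$ be the empirical distribution of their points. Write $\rho_P$ and $\rho_Q$ for the expected distance between two functions under $P$ and $Q$. By Hoeffding's inequality, with probability at least $1-1/h$,
$$\rho_P(g,f)\le\rho_Q(g,f)+\varepsilon\quad\text{for all }g\in G.$$

Let $f'\in F_n$ be consistent with the examples. Apply the guarantee of the learner to the target $f'$ and the distribution $(P+Q)/2$. This yields $g\in G$ with $\rho_P(g,f')+\rho_Q(g,f')\le2\varepsilon$. Since $\rho_Q(g,f)=\rho_Q(g,f')$,
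$$\rho_P(f',f)\le\rho_P(f',g)+\rho_Q(g,f')+\varepsilon\le3\varepsilon. \qquad\square$$

Under exact agreement, the condition says that shattered sets have polynomial size. Together with Natarajan's Lemma 2, this special case is his Theorem 3.

## 5. An application to the Euclidean and Hamming distances

We now show that the factor in Theorem 2 cannot be reduced for these two metrics. The construction hides information in small perturbations of the values. The perturbations prevent heavy sets from being shattered, yet they do not help the learner.

**Lemma 3.** Let $t\ge2$ be an integer. Suppose that $Y$ contains sets $Y_0,Y_1$, each with at least $2^t$ elements and diameter at most $2/t$, at distance at least $1/2$ from each other. Then for every integer $q\ge1$ there is a space on $qt$ points such that, for all $m\ge qt$,

$$w(m)\le3q\qquad\text{and}\qquad R(m)\ge\frac{qt}{44m}.$$

*Proof.* We first define a space on the points $1,\dots,t$. Choose bits $\beta_i$, and bits $a_{ij}$ for $i\ne j$, subject to

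$$a_{ij}+a_{ji}=\beta_i\beta_j\pmod 2. \tag{1}$$

This is the relation of Popescu and Rohrlich (1994), imposed on every pair. Each such choice defines a function. Its value at $i$ is the vector $(a_{ij})_{j\ne i}$, encoded in $Y_{\beta_i}$ by a fixed injection.

Consider a shattered set. Suppose that it contains two points $i,j$ at each of which one witness lies in $Y_0$ and the other in $Y_1$. Add equation (1) over the four combinations of values at $i$ and $j$. Each term on the left appears twice, whereas the right sides add to 1. This is a contradiction, so there is at most one such point. The weight is therefore at most $1+t(2/t)=3$.

Now choose the function uniformly. Flip $\beta_i$, and add $\beta_j$ to $a_{ij}$ for each $j\ne i$. This is an involution that preserves (1) and changes only the value at $i$. Hence, given all the other values, the value at $i$ is equally likely to lie in $Y_0$ or $Y_1$. Any prediction of it has expected error at least $1/4$.

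Take $q$ disjoint blocks of $t$ points, and let the function be chosen freely from this space on each block. Then $w(m)\le3q$. Use a uniformly random target, and give probability $1/(m+1)$ to all but one of the points. As in Theorem 1,
$$R(m)\ge\frac{qt-1}{4e(m+1)}\ge\frac{qt}{44m}. \qquad\square$$

Say that a factor $\phi$ is *necessary* for a metric if, for every $q\ge1$, some space has $w(m)\le3q$ and $R(m)\ge\phi q/m$ for all sufficiently large $m$.

**Theorem 3.**

(a) Let $Y=\{0,2^{-p},\dots,1-2^{-p}\}^k$, with the Euclidean distance divided by $\sqrt k$. Put $n=kp$, and suppose that $p\ge\max(4,2\log n)$. Then $\Lambda\le2n$, and a factor $cn$ is necessary.

(b) Let $Y=\{0,1\}^n$, with the Hamming distance divided by $n$. For all sufficiently large $n$, $\Lambda\le C\sqrt{n\log n}$, and a factor $c\sqrt{n\log n}$ is necessary.

(c) Let $Y$ have diameter 1, and suppose that the size of an open ball depends only on its radius. Let $\lambda$ be the largest term in the sum defining $\Lambda$. If $\lambda\ge8$, then a factor $c\lambda\ge c\Lambda/(1+\log n)$ is necessary.

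*Proof.* The bounds on $\Lambda$ were proved in Section 4. In each case we exhibit the sets required by Lemma 3.

(a) Put $u=\lfloor p/2\rfloor$ and $t=ku$, so that $t\ge n/3$. Let $Y_0$ consist of the vectors whose entries all lie among the $2^u$ smallest grid values. Define $Y_1$ likewise with the $2^u$ largest. Each set has $2^t$ elements and diameter at most $2^{-p/2}\le1/n\le1/t$. Their distance is at least $1-2\cdot2^{-p/2}\ge1/2$.

(b) Put $u=\lceil\sqrt{n/\log n}\rceil$ and $t=\lfloor\frac12\sqrt{n\log n}\rfloor$. Mark off $u$ blocks of $\lfloor n/u\rfloor$ positions. Let $Y_0$ consist of the strings with a single 1 in each block and zeros elsewhere, and let $Y_1$ consist of their complements. For large $n$ we have $\lfloor n/u\rfloor\ge\sqrt n$, so each set has at least $n^{u/2}\ge2^t$ elements. For large $n$, each diameter is at most $2u/n\le2/t$, and the distance between the sets is at least $1-2u/n\ge1/2$.

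(c) Let $s$ attain the largest term, and put $t=\lfloor\lambda/2\rfloor\ge4$. Then $s\ge t$ and $\gamma(s)\le1/\lambda<1/t$. Every open ball of radius $1/t$ thus has more than $2^t$ elements. Take the balls about two values at distance 1. □

For $k=1$ and $n\ge4$, part (a) concerns real-valued functions with $n$ bits of precision and absolute error. In this case the worst-case loss in passing from shattering to learning is of order exactly $n$.

## 6. Conclusion

Weighted shattering determines the learning curve of a space of functions under any bounded metric, up to a factor that depends only on the local geometry of the values. We found the exact order of this factor for the Euclidean and Hamming distances. As a consequence, Natarajan's characterization of feasible learnability extends to all such metrics, with no restriction on the distribution.

One gap remains. Theorem 2 involves the sum of the terms $\min(s,1/\gamma(s))$, whereas Theorem 3(c) involves the largest term. They can differ by a factor of order $\log n$, as they do under exact agreement. We have not determined the optimal factor in such cases.

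## Appendix

Here we prove Lemmas 1 and 2.

### Proof of Lemma 1

We proceed through three claims. The first is a weighted form of the edge bound of Haussler, Littlestone, and Warmuth (1994). Haussler (1995) used the unweighted bound to control conditional variances in the binary case.

**Claim 1.** Let $V\subseteq\{0,1\}^I$, and let $a_i\ge0$ for $i\in I$. Suppose that $\sum_{i\in S}a_i\le w$ for every set $S$ shattered by $V$. Let $E_i(V)$ be the set of unordered pairs in $V$ that differ only at $i$. Then every function $\mu\ge0$ on $V$ satisfies

$$\sum_i a_i\sum_{\{v,v'\}\in E_i(V)}\min(\mu(v),\mu(v'))\le w\sum_v\mu(v).$$

*Proof.* It suffices to prove $\sum_ia_i|E_i(V)|\le w|V|$. The claim follows by applying this to the sets $\{v:\mu(v)>\theta\}$ and integrating over $\theta>0$.

We use induction on $|I|$, the case $I=\varnothing$ being trivial. Fix $j\in I$. Let $V_0$ be the restriction of $V$ to $I-\{j\}$, and let $V_1$ consist of the words of $V_0$ that have both extensions in $V$. Then $|V|=|V_0|+|V_1|$ and $|E_j(V)|=|V_1|$. For $i\ne j$,
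$$|E_i(V)|\le|E_i(V_0)|+|E_i(V_1)|.$$
If $V_1$ shatters $S$, then $V$ shatters $S\cup\{j\}$. By induction, the sum is at most
$$w|V_0|+(w-a_j)|V_1|+a_j|V_1|=w|V|. \qquad\square$$

**Claim 2.** Let $Z$ take its values in a finite set $W$ with $w(W)\le w$. For each coordinate $i$ and value $y$, let $\kappa_i(y,\cdot)$ be a fixed probability distribution on $Y$ with finite support. Put $p_i(y)=\Pr(Z_i=y\mid Z_{-i})$. Then

$$\sum_i\mathbf E\sum_{y,y'}\rho(y,y')\min\{p_i(y)\kappa_i(y,y'),\;p_i(y')\kappa_i(y',y)\}\le2w .$$

*Proof.* Given $Z$, draw a partner for each $Z_i$ independently from $\kappa_i(Z_i,\cdot)$. Let $A_i$ be the set consisting of $Z_i$ and its partner.

Fix a value $A$ of the sequence $(A_i)$. The words of $W$ in $\prod_iA_i$ form a set of binary words on the coordinates with $|A_i|=2$. Apply Claim 1 to this set, taking $a_i$ to be the distance between the two elements of $A_i$, and $\mu(z)=\Pr(Z=z,\,A)$. Then sum over $A$. The right sides add to $w$.

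Consider $z,z'\in W$ that differ only at $i$. This pair contributes when $A_i=\{z_i,z'_i\}$. In that case,
$$\mu(z)=\Pr(Z=z)\,\kappa_i(z_i,z'_i)\prod_{j\ne i}\Pr(A_j\mid Z_j=z_j).$$
The product is the same for $z'$, and it sums to 1 over the choices of the $A_j$. The total contribution of the pair is therefore
$$\rho(z_i,z'_i)\min\{\Pr(Z=z)\kappa_i(z_i,z'_i),\;\Pr(Z=z')\kappa_i(z'_i,z_i)\}.$$
The sum in the claim counts each unordered pair twice. □

The third claim is the central step. Revealing random coordinates until an entropy changes slowly is the pinning method of Montanari (2008) and Raghavendra and Tan (2012). We apply it to the resampled value, conditional on an event whose probability is the error we wish to bound.

**Claim 3.** Let $Z$ be as in Claim 2, and let $L_i\subseteq Y$ be fixed sets of at most $b$ values. Put
$$u_i=\mathbf E\big[\rho(Z_i,Z_i')\,\mathbf 1\{Z_i,Z_i'\in L_i\}\big].$$
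Then $\sum_iu_i\le10000\,w\ln b$.

*Proof.* If $b=1$, every $u_i$ is zero. Assume that $b\ge2$, and fix $i$ with $u_i>0$. Introduce an event $\mathcal E$ whose probability, given $Z$ and $Z_i'$, is $\rho(Z_i,Z_i')\mathbf 1\{Z_i,Z_i'\in L_i\}$. Thus $\Pr(\mathcal E)=u_i$.

For a set $J$ of coordinates not containing $i$, define the following functions of $Z_J$:

$$\begin{aligned}
p^J(y)&=\Pr(Z_i=y\mid Z_J),\\
\pi^J(y,y')&=\Pr(Z_i=y,\ Z_i'=y'\mid Z_J),\\
\sigma^J(y,y')&=\rho(y,y')\,\pi^J(y,y')\,\mathbf 1\{y,y'\in L_i\},\\
\sigma^J(y)&=\textstyle\sum_{y'}\sigma^J(y,y'),\\
\kappa^J(y,y')&=\sigma^J(y,y')/\sigma^J(y).
\end{aligned}$$

If $\sigma^J(y)=0$, let $\kappa^J(y,\cdot)$ be the point mass at $y$. Both $\pi^J$ and $\sigma^J$ are symmetric in $y,y'$. Also, $\kappa^J(y,\cdot)$ is the distribution of $Z_i'$ given $Z_i=y$, $Z_J$, and $\mathcal E$.

Let $H_i(J)$ be the conditional entropy of $Z_i'$ given $(Z_i,Z_J)$, in natural units, under the probability measure conditioned on $\mathcal E$. It lies in $[0,\ln b]$ and does not increase as $J$ grows.

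For $J\subseteq J'$, neither containing $i$, put
$$Q_i(J,J')=\mathbf E\sum_{y,y'}\rho(y,y')\min\{p^{J'}(y)\kappa^J(y,y'),\;p^{J'}(y')\kappa^J(y',y)\}.$$
We first prove

$$Q_i(J,J')\ge\frac{u_i}{16}\left(\frac34-4\sqrt{\frac{H_i(J)-H_i(J')}2}\right). \tag{2}$$

Fix $Z_{J'}$, and omit the superscript $J'$. Let $\tau(y)$ be the total variation distance between $\kappa(y,\cdot)$ and $\kappa^J(y,\cdot)$. Call an ordered pair with $\sigma(y,y')>0$ *bad* if either

(i) $\kappa^J(y,y')<\kappa(y,y')/2$, or

(ii) $p(y)\kappa(y,y')<\pi(y,y')/8$.

Fix $y$. Under (i), we have $\kappa(y,y')\le2(\kappa(y,y')-\kappa^J(y,y'))$. These pairs therefore have total $\sigma$-mass at most $2\sigma(y)\tau(y)$.

Condition (ii) is equivalent to $\rho(y,y')<\sigma(y)/(8p(y))$. Since $\sum_{y'}\pi(y,y')=p(y)$, these pairs have total $\sigma$-mass at most $\sigma(y)/8$.

If neither $(y,y')$ nor $(y',y)$ is bad, the term for $(y,y')$ in $Q_i$ is at least $\sigma(y,y')/16$. By the symmetry of $\sigma$, the sum inside the expectation defining $Q_i$ is thus at least
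$$\frac1{16}\sum_y\sigma(y)\Big(\frac34-4\tau(y)\Big).$$
The expectation of this quantity is $(u_i/16)\big(3/4-4\,\mathbf E[\tau(Z_i)\mid\mathcal E]\big)$.

Conditional on $\mathcal E$, the expected relative entropy of $\kappa^{J'}(Z_i,\cdot)$ with respect to $\kappa^J(Z_i,\cdot)$ equals $H_i(J)-H_i(J')$. The inequalities of Pinsker and Jensen now give (2).

Next put $N=\lceil128\ln b\rceil$. Assign each coordinate $j$ to a group $g_j\in\{1,\dots,N\}$, uniformly and independently of everything else. For $0\le\ell\le N$, let
$$J(i,\ell)=\{j\ne i:\ g_j\le\ell\}.$$

Fix the assignment and a group $\ell$, and condition on the values in all earlier groups. For $i$ in group $\ell$, the distributions $\kappa^{J(i,\ell-1)}$ are now fixed. The distribution of $Z_i$ given the rest of its group is $p^{J(i,\ell)}$. Apply Claim 2 to the restriction of $Z$ to this group, average over the earlier values, and sum over $\ell$. This gives

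$$\sum_iQ_i\big(J(i,g_i-1),J(i,g_i)\big)\le2Nw. \tag{3}$$

Here the coordinates with $u_i=0$ may be given point masses for $\kappa$, and they contribute zero.

The sets $J(i,\ell)$ do not depend on $g_i$. The $N$ successive decreases of $H_i(J(i,\ell))$ sum to at most $\ln b$. Averaged over $g_i$, the decrease at $\ell=g_i$ is therefore at most $1/128$. By (2) and the concavity of the square root, the average of the $i$th term of (3) is at least $u_i/32$. Hence
$$\sum_iu_i\le64Nw\le10000\,w\ln b. \qquad\square$$

We return to the lemma. Like Brukhim et al. (2022) and Cohen et al. (2025), we use part of the data to obtain short lists of candidates.

For every set $J$ of coordinates, apply Fact B to the restriction of $W$ to $J$. For $i\in J$, this gives a list $L_{J,i}$ of at most $b$ values, determined by $Z_{J-\{i\}}$. For every outcome of $Z$, at most $D_b(W)$ coordinates $i\in J$ have $Z_i\notin L_{J,i}$.

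Let $r$ be the number of coordinates, and choose a uniformly random set $U$ of them. For $i\notin U$, put $L_i=L_{U\cup\{i\},i}$. The expected number of $i\notin U$ with $Z_i\notin L_i$ is
$$2^{-r}\sum_J\sum_{i\in J}\Pr(Z_i\notin L_{J,i})\le D_b(W).$$
The same bound holds for $Z_i'$, since $(Z_U,Z_i')$ and $(Z_U,Z_i)$ have the same distribution.

Condition on $U$ and $Z_U$. The lists are now fixed. Resampling a coordinate outside $U$, given the other coordinates outside $U$, is exactly the resampling that defines $Z_i'$. Claim 3 therefore applies. Since $\rho\le1$,
$$\frac12\sum_i\mathbf E\,\rho(Z_i,Z_i')=\mathbf E\sum_{i\notin U}\rho(Z_i,Z_i')\le2D_b(W)+10000\,w(W)\ln b .$$
This proves Lemma 1. □

### Proof of Lemma 2

Let $B$ be a $b$-thick set on $r\ge1$ coordinates, contained in a restriction of $W$. Write $w=w(W)$. We repeatedly pass to a rare value, a device used for teaching sets by Moran, Shpilka, Wigderson, and Yehudayoff (2015).

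A *fibre* of a set of words is obtained by keeping the words that have a given occurring value at one coordinate, and then deleting that coordinate. Every fibre of a $b$-thick set is $b$-thick. By induction, a $b$-thick set on $r'$ coordinates has at least $b^{r'}$ words.

Put $B_0=B$. For each integer $t$ with $0\le t\le r/2$, let $B_{t+1}$ be a smallest fibre of $B_t$. Put $a_t=(\log|B_t|)/r$. For these $t$, the set $B_t$ has at least $r/2$ coordinates, so $4s_0\le a_t\le n$.

Fix such a $t$, and let $s$ be the power of two with $4s\le a_t<8s$. Then $s_0\le s\le n$. Each value has at most $2^s-1$ other values at distance less than $\gamma(s)$. We can therefore color $Y$ greedily with $2^s$ colors so that distinct values of one color are at least $\gamma(s)$ apart.

Partition $B_t$ into at most $2^{sr}$ parts according to the sequence of colors of a word. A set shattered by one part has weight at least $\gamma(s)$ per coordinate. Its size is thus at most
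$$d(s)=\lfloor w/\gamma(s)\rfloor .$$
Let $N$ be the largest number of values that $B_t$ uses at one coordinate. By Fact A,
$$ra_t\le sr+r+2d(s)\log N\le\frac{ra_t}2+2d(s)\log N .$$
It follows that $d(s)\ge1$ and $\log N\ge ra_t/(4d(s))$. Since $|B_{t+1}|\le|B_t|/N$,
$$a_{t+1}\le a_t\Big(1-\frac1{4d(s)}\Big).$$

After $4d(s)$ such steps, $a_t$ has fallen by more than half. Hence at most $4d(s)$ indices $t$ have $a_t\in[4s,8s)$. There are more than $r/2$ indices in all, so
$$\frac r2\le\sum_{s\ge s_0}4d(s)\le4w\sum_{s\ge s_0}\frac1{\gamma(s)}. \qquad\square$$

## Notes

1. Countability serves only to avoid questions of measurability. The set $Y$ may be uncountable. As in Natarajan (1989), learners need not be computable.
2. The sharp bounds require this freedom. Daniely and Shalev-Shwartz (2014) showed that learners confined to $F$ can be far from optimal, even under exact agreement.

## References

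Aden-Ali, I., Cherapanamjeri, Y., Shetty, A., & Zhivotovskiy, N. (2023). Optimal PAC bounds without uniform convergence. *Proceedings of the Symposium on Foundations of Computer Science.*

Alon, N., Ben-David, S., Cesa-Bianchi, N., & Haussler, D. (1997). Scale-sensitive dimensions, uniform convergence, and learnability. *Journal of the ACM, 44,* 615–631.

Asilis, J., Devic, S., Dughmi, S., Sharan, V., & Teng, S.-H. (2024). Transductive learning is compact. *Advances in Neural Information Processing Systems, 37.*

Attias, I., Hanneke, S., Kalavasis, A., Karbasi, A., & Velegkas, G. (2023). Optimal learners for realizable regression: PAC learning and online learning. *Advances in Neural Information Processing Systems, 36.*

Bartlett, P. L., Long, P. M., & Williamson, R. C. (1996). Fat-shattering and the learnability of real-valued functions. *Journal of Computer and System Sciences, 52,* 434–452.

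Ben-David, S., Cesa-Bianchi, N., Haussler, D., & Long, P. M. (1995). Characterizations of learnability for classes of $\{0,\dots,n\}$-valued functions. *Journal of Computer and System Sciences, 50,* 74–86.

Brukhim, N., Carmon, D., Dinur, I., Moran, S., & Yehudayoff, A. (2022). A characterization of multiclass learnability. *Proceedings of the Symposium on Foundations of Computer Science.*

Charikar, M., & Pabbaraju, C. (2023). A characterization of list learnability. *Proceedings of the ACM Symposium on Theory of Computing.*

Cohen, A., Erez, L., Hanneke, S., Koren, T., Mansour, Y., Moran, S., & Zhang, Q. (2025). *Sample complexity of agnostic multiclass classification: Natarajan dimension strikes back.* arXiv:2511.12659.

Daniely, A., & Shalev-Shwartz, S. (2014). Optimal learners for multiclass problems. *Proceedings of the Conference on Learning Theory.*

Hanneke, S., Meng, Q., Moran, S., & Shaeiri, A. (2026). *An optimal Sauer lemma over $k$-ary alphabets.* arXiv:2604.12952.

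Haussler, D. (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *Journal of Combinatorial Theory A, 69,* 217–232.

Haussler, D., Littlestone, N., & Warmuth, M. (1994). Predicting $\{0,1\}$-functions on randomly drawn points. *Information and Computation, 115,* 248–292.

Haussler, D., & Long, P. M. (1995). A generalization of Sauer's lemma. *Journal of Combinatorial Theory A, 71,* 219–240.

Høgsgaard, M. M., Larsen, K. G., & Zou, L.-Y. (2026). *The interplay between interpolation and aggregation in regression: Optimal sample complexity.* arXiv:2605.29819.

Montanari, A. (2008). Estimating random variables from random sparse observations. *European Transactions on Telecommunications, 19,* 385–403.

Moran, S., Shpilka, A., Wigderson, A., & Yehudayoff, A. (2015). Compressing and teaching for low VC-dimension. *Proceedings of the Symposium on Foundations of Computer Science.*

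Natarajan, B. K. (1989). On learning sets and functions. *Machine Learning, 4,* 67–97.

Pabbaraju, C. (2026). *The optimal sample complexity of multiclass and list learning.* arXiv:2604.24749.

Popescu, S., & Rohrlich, D. (1994). Quantum nonlocality as an axiom. *Foundations of Physics, 24,* 379–385.

Raghavendra, P., & Tan, N. (2012). Approximating CSPs with global cardinality constraints using SDP hierarchies. *Proceedings of the ACM–SIAM Symposium on Discrete Algorithms.*

Simon, H. U. (1997). Bounds on the number of examples needed for learning functions. *SIAM Journal on Computing, 26,* 751–763.
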